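\documentclass[final]{siamltex}

\newcommand{\tr}{^{\sf T}}
\newcommand{\m}[1]{{\bf{#1}}}
\newcommand{\C}[1]{{\cal {#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\usepackage{bm}
\usepackage{amsmath,amsfonts}
\newtheorem{remark}{Remark}

\title{{\bf Graph partitioning in polynomial space, faster than exhaustive search}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic algorithm is given which solves the graph partitioning problem exactly, in polynomial space, for every graph with $n$ vertices and integer edge weights.
If the weights are bounded in magnitude by a polynomial in $n$, then the running time is $2^{n-\Omega(n/(\log n\log\log n))}$, whatever the density of the graph, the signs of the weights, or the size constraints.
The same bound follows for max-cut and Max-2-SAT with such weights.
If the nuclear norm of the weight matrix is at least a fixed fraction of $\sqrt{n}$ times its Frobenius norm, then the running time is $(2-c)^n$, up to a polynomial factor, for a constant $c>0$.
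The algorithm is a depth-first search which prunes by comparing a partial assignment with exponentially many competitors, none of which is stored.
The analysis combines a packing argument with a minoration for random sums.
The constants are very small, and a bound $(2-c)^n$ for all graphs remains open.
\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{GRAPH PARTITIONING IN POLYNOMIAL SPACE}{GRAPH PARTITIONING IN POLYNOMIAL SPACE}

\section{Introduction}
\label{introduction}

In the graph partitioning problem, the $n$ vertices of an edge weighted graph are divided into two sets, one of which must have between $l$ and $u$ elements, and the total weight of the edges joining the sets is minimized.
Minimum bisection is the case $l=u=n/2$, and max-cut is obtained with negative weights.
Exhaustive search solves the problem in about $2^n$ steps and uses almost no memory.

The exact methods used in practice are based on branch and bound.
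Karisch, Rendl, and Clausen \cite{KRC} use semidefinite bounds, Sensen \cite{Sensen} uses multicommodity flows, and Hager, Phan, and Zhang \cite{HPZ} use convex underestimates of a continuous quadratic program.
The only guarantee in \cite{HPZ} is that the tree has at most $2^{n+1}-1$ nodes, and the experiments there show the tree growing rapidly with the density of the graph.
This raises the question of whether a tree search can be guaranteed to do substantially better than exhaustive search on all graphs, dense ones included.

The known guarantees require either exponential memory or a restriction on the graph.
Williams \cite{Williams} solves max-cut and minimum bisection with small weights in time $O(1.74^n)$ by fast matrix multiplication, using exponential space.
Woeginger \cite{Woeginger} asks whether max-cut can be solved in time $(2-c)^n$ and polynomial space.
For graphs of average degree $d$, the polynomial space algorithms of Scott and Sorkin \cite{SS} and of Golovnev and Kutzkov \cite{GK} reduce the exponent by $\Omega(n/d)$ and $\Omega(n\log d/d)$ respectively; when $d$ is proportional to $n$, this saves at most a polynomial factor.
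The recent bounds in \cite{RingCSP} are measured by the total size of the constraints and, as noted there, give no improvement for dense graphs.
Kutzkov \cite{Kutzkov} obtains time $(2-c)^n$ in polynomial space for max-cut under an eigenvalue condition which covers random regular graphs.
We know of no earlier polynomial space algorithm with running time $2^{n-n^{1-o(1)}}$ on all graphs, even without weights.

In this paper, we give such an algorithm.
For integer weights of magnitude at most $W$, its running time is
\[
2^{\,n-cn/(L\log L)},\qquad L=\lceil \log_2(2n^2W)\rceil ,
\]
times a polynomial in the input length, where $c>0$ is an absolute constant (Theorem~\ref{main}).
No assumption is made about the structure of the graph.
When the weight matrix has nuclear norm within a constant factor of the largest value allowed by its Frobenius norm, the same algorithm takes time $(2-c')^n$ (Theorem~\ref{energy}).
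With high probability, this condition holds for an arbitrary unweighted graph in which each pair of vertices is flipped independently with a fixed probability, and for the two dense test families of \cite{HPZ}.
We do not settle Woeginger's question for all graphs.

The algorithm prunes by dominance, a classical device in branch and bound \cite{Ibaraki}.
The local optimality conditions in \cite{HPZ} compare a point with those reached by exchanging two vertices.
We compare an assignment of a small fraction of the vertices with exponentially many other assignments of the same vertices.
Each assignment exerts a field on the rest of the graph.
These fields are integer vectors whose distances span only $L$ binary scales, so at some scale a typical field has many well separated neighbors.
An assignment can be optimal only if it defeats all these neighbors, and we show that this can nearly always be ruled out before the last block of vertices is assigned.

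Section~\ref{formulation} formulates the problem and defines the pruning tests.
Section~\ref{bounds} proves that the tests are effective, and Section~\ref{algorithm} states the algorithm.
Section~\ref{time} contains the running time bounds and their consequences.

{\bf Notation.}
The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1$ is the sum of the magnitudes of the components.
For a matrix, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_*$ is the nuclear norm, the sum of the singular values.
The vector of ones is $\m{1}$, and $\log$ is the natural logarithm.
Random sign vectors are uniformly distributed.
The notation $O^*(\cdot)$ omits a factor polynomial in the input length.

\section{Formulation and pruning tests}
\label{formulation}

Let $\m{A}$ be a symmetric integer matrix with zero diagonal and $|a_{ij}|\le W$, where $W\ge1$.
If a partition is represented by $\bm{\sigma}\in\{\pm1\}^n$, then its cut has weight $\frac12\sum_{i<j}a_{ij}(1-\sigma_i\sigma_j)$.
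Graph partitioning is therefore the case $\m{b}=\m{0}$ of the problem
\begin{equation}\label{Q}
\begin{array}{c}
\mbox{maximize }\;\; q(\bm{\sigma}):=\sum_{i<j}a_{ij}\sigma_i\sigma_j+\m{b}\tr\bm{\sigma}\\
\rule{0in}{.2in}\mbox{subject to }\;\;\bm{\sigma}\in\{\pm1\}^n,\quad l\le|\{i:\sigma_i=1\}|\le u,
\end{array}
\end{equation}
where $\m{b}$ is an integer vector and $0\le l\le u\le n$ are integers.

We use four absolute constants.
Put
\[
\epsilon=\frac{1}{48\cdot256},\qquad \eta=\frac{\epsilon}{32},\qquad K=\lceil 40/\eta^2\rceil,
\]
and fix a rational $\delta\in(0,1/4)$ with
\begin{equation}\label{delta}
H(\delta)+4\delta\le \frac{1}{2K},
\end{equation}
where $H$ is the binary entropy in bits.
Let $s=\lfloor\delta n\rfloor$ and $m=n-s$.
We assume that $s\ge1$ and $m\ge K$, since the remaining values of $n$ are bounded and can be treated by exhaustive search.

Let $\C{S}$ be a set of $s$ vertices, and write $\bm{\sigma}=(\m{x},\m{z})$, where $\m{x}$ contains the components in $\C{S}$.
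If $\m{C}$ is the $s\times m$ submatrix of $\m{A}$ with rows in $\C{S}$ and columns outside $\C{S}$, then
\[
q(\m{x},\m{z})=F(\m{x})+\m{h}(\m{x})\tr\m{z}+R(\m{z}),\qquad \m{h}(\m{x})=\m{C}\tr\m{x},
\]
for quadratics $F$ and $R$.
We call $\m{h}(\m{x})$ the {\em field} of $\m{x}$.
Order $\{\pm1\}^s$ by the value of $F$, breaking ties lexicographically, so that $\m{x}'\succ\m{x}$ implies $F(\m{x}')\ge F(\m{x})$.
A {\em competitor} of $\m{x}$ is a point $\m{x}'\succ\m{x}$ with $\m{1}\tr\m{x}'=\m{1}\tr\m{x}$.
We say that $\m{x}$ is {\em redundant} if it has a competitor with the same field.

\begin{lemma}\label{dominance}
Problem $(\ref{Q})$ has a solution $(\m{x}^*,\m{z}^*)$ such that
\begin{equation}\label{dom}
(\m{h}(\m{x}')-\m{h}(\m{x}^*))\tr\m{z}^*<0
\end{equation}
for every competitor $\m{x}'$ of $\m{x}^*$.
In particular, $\m{x}^*$ is not redundant.
\end{lemma}

\begin{proof}
Among all solutions, choose one for which $\m{x}^*$ is largest in the order $\succ$.
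If $\m{x}'$ is a competitor, then $(\m{x}',\m{z}^*)$ is feasible and is not a solution.
Hence $F(\m{x}')+\m{h}(\m{x}')\tr\m{z}^*<F(\m{x}^*)+\m{h}(\m{x}^*)\tr\m{z}^*$.
Since $F(\m{x}')\ge F(\m{x}^*)$, (\ref{dom}) follows.
\end{proof}

Condition (\ref{dom}) involves every component of $\m{z}^*$, so it cannot be used directly to prune a search.
We now derive from it a condition in which two parts of $\m{z}^*$ appear separately.
Define the balls
\[
\C{B}(\m{x},\rho)=\{\m{x}'\in\{\pm1\}^s:\|\m{h}(\m{x}')-\m{h}(\m{x})\|\le\rho\}.
\]
Two distinct fields are at distance at least 2 and at most $2sW\sqrt m\le2^L$.
Thus $\C{B}(\m{x},1)$ consists of the points with the same field as $\m{x}$, while $\C{B}(\m{x},2^L)=\{\pm1\}^s$.

Divide the vertices outside $\C{S}$, in their natural order, into blocks $\C{T}_1,\ldots,\C{T}_K$ whose sizes differ by at most 1.
A {\em test} is a tuple $(j,\rho,N,\theta,\tau)$, where $1\le j\le K$, $\tau$ is an integer in $[0,2^s]$, and $\rho$, $N$, $\theta$ are powers of 2 in $[1,2^L]$, $[1,2^s]$, $[1,2^{2L}]$ respectively.
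Given $\m{x}$ and a test, write $\m{z}=(\m{w},\m{y})$, where $\m{y}$ contains the components in $\C{T}_j$, and split the difference of two fields in the same way:
\[
\m{h}(\m{x}')-\m{h}(\m{x})=(\bm{\Delta}_w(\m{x}'),\bm{\Delta}_y(\m{x}')).
\]
A {\em witness} is a competitor $\m{x}'$ of $\m{x}$ for which
\begin{equation}\label{witness}
\m{x}'\in\C{B}(\m{x},4\rho),\qquad |\C{B}(\m{x}',\rho)|\le N,\qquad \|\bm{\Delta}_y(\m{x}')\|^2\le16\rho^2/K .
\end{equation}
Let $\C{X}$ be the set of witnesses, and define
\[
\alpha(\m{w})=|\{\m{x}'\in\C{X}:\bm{\Delta}_w(\m{x}')\tr\m{w}>\theta\}|,\qquad
\beta(\m{y})=|\{\m{x}'\in\C{X}:\bm{\Delta}_y(\m{x}')\tr\m{y}<-\theta\}|.
\]

\begin{corollary}\label{valid}
For the solution in Lemma $\ref{dominance}$ and for every test applied to $\m{x}^*$, either $\alpha(\m{w}^*)\le\tau$ or $\beta(\m{y}^*)>\tau$.
\end{corollary}

\begin{proof}
By (\ref{dom}), a witness counted in $\alpha(\m{w}^*)$ is also counted in $\beta(\m{y}^*)$.
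Hence $\alpha(\m{w}^*)\le\beta(\m{y}^*)$.
\end{proof}

The {\em cost} of a test is the number
\begin{equation}\label{cost}
2^m\left[\Prob(\alpha(\m{w})\le\tau)+\Prob(\beta(\m{y})>\tau)\right],
\end{equation}
which counts the vectors $\m{z}$ admitted by the two alternatives.
Let ${\rm cost}(\m{x})$ be 0 if $\m{x}$ is redundant, and the least cost of a test otherwise.
The choice $\tau=2^s$ shows that ${\rm cost}(\m{x})\le2^m$.
Finally, put
\[
{\rm cost}(\C{S})=\sum_{\m{x}\in\{\pm1\}^s}{\rm cost}(\m{x})\le 2^n .
\]

\section{Bounds for the cost of a test}
\label{bounds}

The second probability in (\ref{cost}) is easy to control since $\bm{\Delta}_y$ is short.
For the first, we must show that many witnesses have a large inner product with a random $\m{w}$.
We prove this when the witnesses are well separated, and then we find a scale at which they are.

\subsection{A minoration for random sums}
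\label{minoration}

We use Talagrand's concentration inequality \cite{Talagrand} (see also \cite{Ledoux}):
There is an absolute constant $C_0$ such that if $f$ is convex on $\mathbb{R}^p$ with Lipschitz constant $\lambda$, and $\m{w}$ is a random sign vector, then
\begin{equation}\label{conc}
\Prob(|f(\m{w})-\E f(\m{w})|\ge t)\le C_0\exp\left(-\frac{t^2}{C_0\lambda^2}\right)\quad\mbox{for all }t>0.
\end{equation}
We also use the bound $\E e^{\m{v}\tr\m{w}}\le e^{\|\m{v}\|^2/2}$ and the following count.

\begin{lemma}\label{count}
If $p\le n$ and $0<g\le n$, then at most $\exp(g(3+\log(n/g)))$ vectors $\m{k}\in\mathbb{Z}^p$ satisfy $\|\m{k}\|_1\le g$.
\end{lemma}

\begin{proof}
Let $t=g/(2n)\le1/2$.
The number of these vectors is at most
\[
t^{-g}\sum_{\m{k}\in\mathbb{Z}^p}t^{\|\m{k}\|_1}=t^{-g}\left(\frac{1+t}{1-t}\right)^p\le t^{-g}(1+4t)^n\le(2n/g)^ge^{2g}.
\]
\end{proof}

The next result is a form of the Sudakov minoration for Bernoulli processes (see \cite[Chap.~4]{LT}).
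The usual form bounds an expected maximum, whereas we need a lower bound for the proportion of large terms.
We give a direct proof by the standard device of differentiating a free energy.

\begin{theorem}\label{sudakov}
There are absolute constants $c_0\in(0,1]$ and $g_0$ with the following property.
Let $p\le n$ and $g_0\le g\le n$.
Let $\nu$ be a probability measure supported on finitely many vectors $\m{v}\in\mathbb{R}^p$ with $\|\m{v}\|^2\le g$.
Suppose that every closed ball of radius $\sqrt g/16$ has measure at most $\exp(-g(21+\log(n/g)))$.
Then for a random sign vector $\m{w}$,
\[
\Prob\left(\nu\{\m{v}:\m{v}\tr\m{w}>\eta g\}\le e^{-4g}\right)\le e^{-c_0g}.
\]
\end{theorem}

\begin{proof}
For $0\le t\le1$, define
\[
\Psi_t(\m{w})=\log\int e^{t\m{v}\tr\m{w}}d\nu(\m{v}),\qquad
d\mu_{t,\m{w}}(\m{v})=e^{t\m{v}\tr\m{w}-\Psi_t(\m{w})}d\nu(\m{v}).
\]
Let $\phi(r)=\log\cosh r$, an even convex function with $\phi(r)\le r\tanh r$.
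We first show that
\begin{equation}\label{derivative}
t\,\E\,\partial_t\Psi_t(\m{w})\ge\frac12\,\E\iint\sum_{i=1}^p\phi\left(\frac{t(v_i-v_i')}{2}\right)d\mu_{t,\m{w}}(\m{v})\,d\mu_{t,\m{w}}(\m{v}').
\end{equation}
The left side is $\sum_i\E\, w_i\int tv_i\,d\mu_{t,\m{w}}$.
Fix $i$ and all components of $\m{w}$ except $w_i$, and let $\mu_+$ and $\mu_-$ be the measures $\mu_{t,\m{w}}$ for $w_i=1$ and $w_i=-1$.
Let $V$ and $V'$ be independent, distributed as $tv_i$ under $\mu_+$ and $\mu_-$ respectively.
The average of the $i$-th term over $w_i$ is $\frac12\E(V-V')$.
The joint law of $(V,V')$ has density proportional to $e^{V-V'}$ with respect to a measure which is symmetric in the two arguments.
After symmetrizing, and using $r\sinh r=(r\tanh r)\cosh r$, we obtain
\[
\E(V-V')=\E[(V-V')\tanh(V-V')]\ge\E\phi(V-V').
\]
If $V''$ is an independent copy of $V$, then $(V-V'')/2$ is the average of $V-V'$ and $V'-V''$.
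By convexity, $\E\phi((V-V'')/2)\le\E\phi(V-V')$.
The same bound holds for two independent copies of $V'$.
Averaging over the other components of $\m{w}$ and summing over $i$ gives (\ref{derivative}).

Next, we show that two samples from $\mu_{t,\m{w}}$ are rarely close.
Let
\[
\Gamma=\Big\{(\m{v},\m{v}'):\sum_i\phi((v_i-v_i')/4)\le\epsilon g\Big\}.
\]
We have $\phi(r)\ge\frac13\min\{r^2,|r|\}$, since $\phi(1)>1/3$, $\phi(r)/r^2$ decreases, and $\phi(r)/r$ increases for $r>0$.
Hence, if $(\m{v},\m{v}')\in\Gamma$ and $\m{r}=\m{v}-\m{v}'$, then
\[
\sum_i\min\{r_i^2,|r_i|\}\le48\epsilon g=g/256.
\]
Let $k_i$ be an integer nearest to $r_i$.
Since $(r_i-k_i)^2\le\min\{r_i^2,|r_i|\}$ and $|k_i|\le4\min\{r_i^2,|r_i|\}$, we have $\|\m{r}-\m{k}\|\le\sqrt g/16$ and $\|\m{k}\|_1\le g$.
By Lemma~\ref{count} and the hypothesis on balls,
\[
(\nu\times\nu)(\Gamma)\le e^{-18g}.
\]
Jensen's inequality gives $e^{-2\Psi_t(\m{w})}\le\int e^{-2t\m{v}\tr\m{w}}d\nu$.
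Together with the Cauchy--Schwarz inequality, this yields
\[
(\mu_{t,\m{w}}\times\mu_{t,\m{w}})(\Gamma)\le e^{-9g}\iint e^{2t(\m{v}-\m{v}')\tr\m{w}}d\nu(\m{v})\,d\nu(\m{v}').
\]
Since $\|\m{v}-\m{v}'\|^2\le4g$, the expectation of the right side is at most $e^{-9g}e^{8g}\le1/2$.

It now follows from (\ref{derivative}) that $\E\,\partial_t\Psi_t\ge\epsilon g/4$ for $1/2\le t\le1$, and that $\E\,\partial_t\Psi_t\ge0$ for $t>0$.
Since $\Psi_0=0$, we conclude that
\[
\E\Psi_1(\m{w})\ge\epsilon g/8=4\eta g.
\]
The function $\Psi_1$ is convex with Lipschitz constant $\sqrt g$.
By (\ref{conc}) and Markov's inequality, the two bounds
\[
\Psi_1(\m{w})\ge2\eta g\qquad\mbox{and}\qquad\int e^{2\m{v}\tr\m{w}}d\nu\le e^{3g}
\]
hold except with probability $C_0e^{-4\eta^2g/C_0}+e^{-g}$.
When they hold, the Paley--Zygmund inequality for $e^{\m{v}\tr\m{w}}$ gives
\[
\nu\{\m{v}:\m{v}\tr\m{w}\ge2\eta g-\log2\}\ge\tfrac14e^{-3g}.
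\]
The theorem follows when $g_0$ is large and $c_0$ is small.
\end{proof}

From now on, we assume that $g_0$ is also at least $\log K$ and $1/\eta^2$.

\subsection{Choice of the scale}
\label{scale}

A point $\m{x}$ is {\em $d$-expanding} if
\begin{equation}\label{expand}
|\C{B}(\m{x},2\rho)|\ge e^d\,|\C{B}(\m{x},\rho)|
\end{equation}
for some $\rho\ge1$ which is a power of 2.
When $d>0$, necessarily $\rho<2^L$.

\begin{proposition}\label{goodtest}
Suppose that $g_0\le g\le n$ and
\begin{equation}\label{dg}
d\ge g(23+\log(n/g)).
\end{equation}
If at most $E$ points are neither redundant nor $d$-expanding, then
\[
{\rm cost}(\C{S})\le2^mE+\left(4L(s+1)^2+2\right)e^{-c_0g}\,2^n .
\]
\end{proposition}

\begin{proof}
For an integer $k$ and powers of 2 denoted $\rho$ and $N$, define the class
\[
\C{C}=\{\m{x}:\ \m{1}\tr\m{x}=k,\ \ |\C{B}(\m{x},\rho)|\le N,\ \ |\C{B}(\m{x},2\rho)|\ge e^dN/2\}.
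\]
Each $d$-expanding point lies in one of at most $L(s+1)^2$ classes: take $\rho$ from (\ref{expand}) and choose $N$ with $N/2<|\C{B}(\m{x},\rho)|\le N$.
Fix a class and let $M=e^{d-g}N\ge1$.
Call $\m{x}\in\C{C}$ {\em poor} if it has fewer than $M$ competitors in $\C{C}\cap\C{B}(\m{x},4\rho)$.

We first count the poor points.
Select the poor point $\m{x}$ which is smallest in the order $\succ$, delete all poor points in $\C{B}(\m{x},4\rho)$, and repeat with the poor points that remain.
Every point deleted with $\m{x}$, other than $\m{x}$ itself, is a competitor of $\m{x}$.
Thus each step deletes at most $M+1\le2M$ points.
The fields of the selected points are more than $4\rho$ apart, so their balls of radius $2\rho$ are disjoint.
Each of these balls has at least $e^dN/2$ elements.
Hence there are at most $2^{s+1}/(e^dN)$ steps, and the class has at most $4e^{-g}2^s$ poor points.

Now suppose that $\m{x}\in\C{C}$ is not poor.
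Each competitor in $\C{C}\cap\C{B}(\m{x},4\rho)$ satisfies the first two conditions in (\ref{witness}), and it satisfies the third for at least one of the $K$ blocks.
Choose $j$ so that $|\C{X}|\ge M/K$.
Let $\theta$ be a power of 2 with
\[
2\eta\rho\sqrt g\le\theta\le4\eta\rho\sqrt g ,
\]
and let $\tau=\lfloor e^{-4g}|\C{X}|\rfloor$.
These values lie in the ranges allowed for a test.

Let $\nu$ be the law of $\m{v}=\sqrt g\,\bm{\Delta}_w(\m{x}')/(4\rho)$ when $\m{x}'$ is uniform in $\C{X}$.
Then $\|\m{v}\|^2\le g$.
Consider two witnesses whose vectors $\m{v}$ lie in the same ball of radius $\sqrt g/16$.
Their vectors $\bm{\Delta}_w$ differ by at most $\rho/2$, and their vectors $\bm{\Delta}_y$ differ by at most $8\rho/\sqrt K\le\rho/2$.
Hence their fields differ by at most $\rho$.
By the second condition in (\ref{witness}), such a ball accounts for at most $N$ witnesses.
By (\ref{dg}), its measure is at most
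\[
N/|\C{X}|\le Ke^{g-d}\le\exp(-g(21+\log(n/g))).
\]
Since $\m{v}\tr\m{w}>\eta g$ implies $\bm{\Delta}_w\tr\m{w}>\theta$, Theorem~\ref{sudakov} gives
\[
\Prob(\alpha(\m{w})\le\tau)\le e^{-c_0g}.
\]

For each witness, Hoeffding's inequality and the third condition in (\ref{witness}) give
\[
\Prob(\bm{\Delta}_y\tr\m{y}<-\theta)\le\exp\left(-\frac{K\theta^2}{32\rho^2}\right)\le\exp\left(-\frac{K\eta^2g}{8}\right)\le e^{-5g}.
\]
Thus $\E\beta(\m{y})\le e^{-5g}|\C{X}|$.
Since $\beta$ is an integer, Markov's inequality yields
\[
\Prob(\beta(\m{y})>\tau)=\Prob(\beta(\m{y})>e^{-4g}|\C{X}|)\le e^{-g}.
\]
Consequently, ${\rm cost}(\m{x})\le2e^{-c_0g}2^m$.
To complete the proof, we use the bound $2^m$ for the poor points and for the $E$ exceptional points, and we sum over $\m{x}$.
\end{proof}

\section{The algorithm}
\label{algorithm}

The parameters $g$ and $d$ appear only in the analysis.
The algorithm computes the cost of each test exactly and uses the cheapest one.
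This is affordable because $\alpha$ does not depend on $\m{y}$, and $\m{y}$ has many more components than $\m{x}$.
No set of witnesses is stored.
Whenever $\alpha(\m{w})$ or $\beta(\m{y})$ is needed, we run through all $\m{x}'$ and check (\ref{witness}), obtaining $|\C{B}(\m{x}',\rho)|$ by a second loop over $\{\pm1\}^s$.
\bigskip

\begin{itemize}
\item[] \hspace{-.2in}\textbf{Dominance search (DS)}

\item[1.]
Compute ${\rm cost}(\C{S})$ for each set $\C{S}$ of $s$ vertices, and keep a set for which it is smallest.

\item[2.]
For each $\m{x}\in\{\pm1\}^s$ which is not redundant, find a test of least cost, and perform steps 3 and 4 with this test.

\item[3.]
For each $\m{w}$, compute $\alpha(\m{w})$.
If $\alpha(\m{w})\le\tau$, then evaluate $q(\m{x},\m{w},\m{y})$ for every $\m{y}$.

\item[4.]
For each $\m{y}$, compute $\beta(\m{y})$.
If $\beta(\m{y})>\tau$, then evaluate $q(\m{x},\m{w},\m{y})$ for every $\m{w}$.

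\item[5.]
Return the best feasible point encountered.
\end{itemize}
\bigskip

\begin{proposition}\label{correct}
DS solves $(\ref{Q})$ in polynomial space and in time
\[
O^*\Big(2^{(1-1/(2K))n}+\min_{\C{S}}\,{\rm cost}(\C{S})\Big).
\]
\end{proposition}

\begin{proof}
By Corollary~\ref{valid}, the solution in Lemma~\ref{dominance} is evaluated in step 3 or step 4.
The algorithm consists of a bounded number of nested loops.
It stores only the loop indices, some counters, and the best point found so far.
All comparisons can be made between integers of polynomial length, by squaring the norms.
Hence the space is polynomial.

The number of evaluations of $q$ in steps 3 and 4 is ${\rm cost}(\C{S})$.
We now bound the remaining work.
One value of $\alpha$ or $\beta$ takes time $O^*(2^{2s})$.
The vectors $\m{w}$ and $\m{y}$ each range over $O(2^{(1-1/K)n})$ values.
There are $O^*(2^s)$ tests, $2^s$ points $\m{x}$, and at most $2^{H(\delta)n}$ sets $\C{S}$.
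The product of these quantities is $O^*(2^{(H(\delta)+4\delta+1-1/K)n})$, and (\ref{delta}) completes the proof.
\end{proof}

\section{Running time}
\label{time}

By Propositions \ref{goodtest} and \ref{correct}, it remains to show that nearly every point is redundant or expanding.

\subsection{Arbitrary graphs}

\begin{theorem}\label{main}
There is an absolute constant $c>0$ such that for every instance of $(\ref{Q})$ with integer weights $|a_{ij}|\le W$, DS finds a solution in polynomial space and in time
\[
O^*\big(2^{\,n-cn/(L\log L)}\big),\qquad L=\lceil\log_2(2n^2W)\rceil .
\]
In particular, if $W\le n^{O(1)}$, then the time is $O^*(2^{\,n-\Omega(n/(\log n\log\log n))})$.
\end{theorem}

\begin{proof}
Let $\C{S}$ be any set of $s$ vertices.
At most $2^{s/2}$ fields are shared by more than $2^{s/2}$ points.
For each field and each value of $\m{1}\tr\m{x}$, at most one point is not redundant.
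Hence, at most $E=(s+1)2^{s/2}$ nonredundant points satisfy $|\C{B}(\m{x},1)|>2^{s/2}$.

If $|\C{B}(\m{x},1)|\le2^{s/2}$, then
\[
\prod_{k=0}^{L-1}\frac{|\C{B}(\m{x},2^{k+1})|}{|\C{B}(\m{x},2^k)|}=\frac{2^s}{|\C{B}(\m{x},1)|}\ge2^{s/2}.
\]
Thus $\m{x}$ is $d$-expanding with $d=(s\log2)/(2L)\ge(\delta n\log 2)/(4L)$.

Choose $c_1\in(0,1)$ with $c_1(25+\log(1/c_1))\le(\delta\log2)/4$, and put $g=c_1n/(L\log L)$.
Since $\log L\ge1$, we have
\[
g(23+\log(n/g))\le\frac{c_1n}{L}\,(25+\log(1/c_1))\le d .
\]
If $g\ge g_0$, then Proposition~\ref{goodtest} gives
\[
{\rm cost}(\C{S})=O^*(2^{n-s/2}+e^{-c_0g}2^n).
\]
If $g<g_0$, then this bound follows from ${\rm cost}(\C{S})\le2^n$.
Proposition~\ref{correct} completes the proof.
\end{proof}

\begin{corollary}\label{others}
For integer weights of magnitude $n^{O(1)}$, minimum bisection, max-cut, and Max-2-SAT can be solved deterministically in polynomial space and time $2^{\,n-\Omega(n/(\log n\log\log n))}$.
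For the same weights and fixed $k\ge3$, a minimum weight partition into $k$ sets, with lower and upper bounds on the size of each set, can be found in polynomial space and time $k^n2^{-\Omega(n/(\log n\log\log n))}$.
\end{corollary}

\begin{proof}
The first two problems have the form (\ref{Q}).
So does the third, since four times the indicator of a clause with at most two literals is a multilinear integer polynomial of degree at most 2 in sign variables.

For the partition into $k$ sets, enumerate all ways to place each vertex either in one of the sets $3,\ldots,k$, or in an undecided set.
An edge with exactly one undecided end is cut in every completion.
Hence, if there are $i$ undecided vertices, then dividing them between sets 1 and 2 is an instance of (\ref{Q}) of dimension $i$, unless the size bounds make it infeasible.
With $\gamma=c/(L\log L)$, where we may assume $\gamma\le1$, the total time is $O^*$ of
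\[
\sum_{i=0}^n\binom ni(k-2)^{n-i}2^{(1-\gamma)i}=(k-2+2^{1-\gamma})^n\le(k-\gamma)^n .
\]
\end{proof}

\begin{remark}
Some dependence on $W$ is to be expected.
If $a_{ij}=-2p_ip_j$ for $i\ne j$ and $\m{b}=2t\m{p}$, then $q(\bm{\sigma})$ equals $-(\m{p}\tr\bm{\sigma}-t)^2$ plus a constant.
Thus (\ref{Q}) with unrestricted weights contains the subset sum problem.
The polynomial space algorithms that we know for solving subset sum in time $(2-c)^n$ are randomized \cite{BGNV,CJWW}.
\end{remark}

\subsection{Graphs with large nuclear norm}

The factor $L$ in Theorem~\ref{main} is the number of scales over which the growth of the balls may be spread.
We now give a condition under which a bounded number of scales suffices.
Every $n\times n$ matrix satisfies $\|\m{A}\|_*\le\sqrt n\,\|\m{A}\|_F$, and we assume that this bound is attained up to a constant factor.

\begin{theorem}\label{energy}
For each $\kappa\in(0,1]$, there is $c(\kappa)>0$ with the following property.
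If $\m{A}\ne\m{0}$ is an integer weight matrix with
\begin{equation}\label{nuclear}
\|\m{A}\|_*\ge\kappa\sqrt n\,\|\m{A}\|_F ,
\end{equation}
then DS solves $(\ref{Q})$ in polynomial space and in time $O^*(2^{(1-c(\kappa))n})$, whatever the size of the weights.
\end{theorem}

\begin{proof}
We may assume that $n$ is large in terms of $\kappa$.
We first choose $\C{S}$.
Let it be a random set of $s$ vertices, and let $\pi=s(n-s)/(n(n-1))$.
When $\m{C}$ is extended by zeros to an $n\times n$ matrix, its expectation is $\pi\m{A}$.
Therefore,
\[
\E\|\m{C}\|_*\ge\pi\|\m{A}\|_*\qquad\mbox{and}\qquad\E\|\m{C}\|_F\le\sqrt\pi\,\|\m{A}\|_F .
\]
By (\ref{nuclear}), $\|\m{C}\|_*-\kappa\sqrt{\pi n}\,\|\m{C}\|_F$ has nonnegative expectation.
It vanishes when $\m{C}=\m{0}$, and $\m{C}\ne\m{0}$ with positive probability.
Since $\pi n\ge s/2$, there is a set $\C{S}$ for which $\Phi:=\|\m{C}\|_F>0$ and
\[
\|\m{C}\|_*\ge\kappa\sqrt s\,\Phi/2 .
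\]
Fix this set.
Let $\lambda_1,\ldots,\lambda_s$ be the singular values of $\m{C}$, with orthonormal left singular vectors $\bm{\xi}_1,\ldots,\bm{\xi}_s$.

We next show that balls of radius $\kappa^2\Phi/32$ are small.
Suppose that $r$ singular values are at least $\kappa\Phi/(4\sqrt s)$.
The others sum to at most $\kappa\sqrt s\,\Phi/4$, while these $r$ values sum to at most $\sqrt r\,\Phi$.
Hence $r\ge\kappa^2s/16$.
Let $\m{P}$ be the orthogonal projection onto the corresponding left singular vectors.
For fixed $\m{x}$, the function $f(\m{x}')=\|\m{P}(\m{x}'-\m{x})\|$ is convex with Lipschitz constant 1, and $\E f^2\ge r$.
By (\ref{conc}), its variance is bounded by an absolute constant, so $\E f\ge\frac34\sqrt r$.
A second application of (\ref{conc}) gives $\Prob(f\le\sqrt r/2)\le e^{-\gamma s}$ for some $\gamma=\gamma(\kappa)>0$.
Since $\|\m{h}(\m{x}')-\m{h}(\m{x})\|\ge\kappa\Phi f(\m{x}')/(4\sqrt s)$, it follows that
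\begin{equation}\label{small}
|\C{B}(\m{x},\kappa^2\Phi/32)|\le e^{-\gamma s}2^s\quad\mbox{for every }\m{x}.
\end{equation}

We now show that most balls whose radius is a large multiple of $\Phi$ are much larger.
Choose $\zeta\in(0,1)$ with $\zeta(3+\log(1/\zeta))\le\gamma/4$.
In the basis of right singular vectors, $\m{h}(\m{x})$ has coordinates $p_i=\lambda_i\bm{\xi}_i\tr\m{x}$, and $\sum_i|p_i|\le\sqrt s\,\Phi$.
Let $k_i$ be obtained by rounding $\zeta\sqrt s\,p_i/\Phi$ toward zero.
Then $\|\m{k}\|_1\le\zeta s$.
By Lemma~\ref{count}, with $s$ in place of $n$, the vector $\m{k}$ takes at most $e^{\gamma s/4}$ values.
Two points with the same $\m{k}$ have fields at distance at most $2\Phi/\zeta$.
Hence, all but at most $E=e^{-\gamma s/4}2^s$ points satisfy
\begin{equation}\label{large}
|\C{B}(\m{x},2\Phi/\zeta)|\ge e^{-\gamma s/2}2^s .
\end{equation}

Let $\rho_0$ be the largest power of 2 not exceeding $\max\{1,\kappa^2\Phi/32\}$.
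The bound (\ref{small}) also holds for $\C{B}(\m{x},\rho_0)$, since $\C{B}(\m{x},1)=\C{B}(\m{x},0)$.
Moreover, $2^J\rho_0\ge2\Phi/\zeta$ for $J=\lceil\log_2(128/(\zeta\kappa^2))\rceil$.
Thus every point satisfying (\ref{large}) is $d$-expanding with $d=\gamma s/(2J)$.
Since $d/n$ is bounded below in terms of $\kappa$, (\ref{dg}) holds with $g=c_2n$ for some $c_2=c_2(\kappa)>0$.
Propositions \ref{goodtest} and \ref{correct} complete the proof.
\end{proof}

\begin{corollary}\label{random}
Fix $v>0$.
Suppose that the weights $a_{ij}$, $i<j$, are independent integers with $|a_{ij}|\le W$ and variance at least $vW^2$; their means are arbitrary.
Then with probability tending to $1$, DS takes time $O^*(2^{(1-c)n})$, where $c>0$ depends only on $v$.
\end{corollary}

\begin{proof}
Let $\m{Z}=\m{A}-\E\m{A}$.
The sum $\sum_{i,j}a_{ij}z_{ij}$ has expectation at least $vn(n-1)W^2$.
By Hoeffding's inequality, it is at least $vn^2W^2/2$ with probability tending to 1.
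Also with probability tending to 1, the spectral norm of $\m{Z}$ is at most $C_1W\sqrt n$ for an absolute constant $C_1$ \cite[Sect.~2.3]{Tao}.
Since the nuclear and spectral norms are dual, $\|\m{A}\|_*\ge vn^{3/2}W/(2C_1)$.
Since $\|\m{A}\|_F\le nW$, (\ref{nuclear}) holds with $\kappa=v/(2C_1)$.
\end{proof}

\begin{remark}
Corollary~\ref{random} applies to any unweighted graph after each pair of vertices is flipped independently with a fixed probability in $(0,1)$.
It also applies to the mixed grid graphs and to the random graphs of fixed density in \cite{HPZ}, with edges and weights chosen independently.
In each case the answer is always optimal; only the running time is random.
\end{remark}

\begin{remark}
Consider an unweighted $D$-regular graph with $1\le D\le(1-a)n$, where $a>0$, in which every eigenvalue but the largest has magnitude at most $\lambda\sqrt D$.
The squares of these eigenvalues sum to $D(n-D)$, so (\ref{nuclear}) holds with $\kappa=a/\lambda$.
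For max-cut, a bound $(2-c)^n$ under an eigenvalue condition of this kind is due to Kutzkov \cite{Kutzkov}.
Theorem~\ref{energy} allows size constraints, irregular degrees, signed weights, and many large eigenvalues.
\end{remark}

\section{Conclusions}
\label{conclusions}

For polynomially bounded integer weights, graph partitioning can be solved exactly in polynomial space, with a saving of $2^{\Omega(n/(\log n\log\log n))}$ over exhaustive search on every graph.
The saving is $2^{\Omega(n)}$ when the weight matrix satisfies (\ref{nuclear}) for a fixed $\kappa$.
The pruning is based on comparisons among the assignments of a small set of vertices, and it does not require a lower bound for the cut or sparsity of the graph.

The constants have not been optimized, and in its present form DS is not a practical method.
Two losses separate Theorem~\ref{main} from a bound $(2-c)^n$ for all graphs with small weights.
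The factor $\log L$ comes from the count of sparse integer vectors in Theorem~\ref{sudakov}, and the factor $L$ comes from using a single scale in each test.
Whether the pruning from different scales can be combined in polynomial space remains open.

\begin{thebibliography}{10}

\bibitem{BGNV}
{\sc N.~Bansal, S.~Garg, J.~Nederlof, and N.~Vyas}, {\em Faster space-efficient algorithms for subset sum, $k$-sum, and related problems}, SIAM J. Comput., 47 (2018), pp.~1755--1777.

\bibitem{CJWW}
{\sc L.~Chen, C.~Jin, R.~R. Williams, and H.~Wu}, {\em Truly low-space element distinctness and subset sum via pseudorandom hash functions}, in Proc. ACM-SIAM Symposium on Discrete Algorithms, 2022.

\bibitem{GK}
{\sc A.~Golovnev and K.~Kutzkov}, {\em New exact algorithms for the 2-constraint satisfaction problem}, Theoret. Comput. Sci., 526 (2014), pp.~18--27.

\bibitem{HPZ}
{\sc W.~W. Hager, D.~T. Phan, and H.~Zhang}, {\em An exact algorithm for graph partitioning}, arXiv:0912.1664, 2009.

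\bibitem{Ibaraki}
{\sc T.~Ibaraki}, {\em The power of dominance relations in branch-and-bound algorithms}, J. ACM, 24 (1977), pp.~264--279.

\bibitem{KRC}
{\sc S.~E. Karisch, F.~Rendl, and J.~Clausen}, {\em Solving graph bisection problems with semidefinite programming}, INFORMS J. Comput., 12 (2000), pp.~177--191.

\bibitem{Kutzkov}
{\sc K.~Kutzkov}, {\em Accumulating pruning constraints: New exact polynomial-space algorithms for Max 2-SAT}, arXiv:2610.39992, 2026.

\bibitem{Ledoux}
{\sc M.~Ledoux}, {\em The Concentration of Measure Phenomenon}, American Mathematical Society, Providence, RI, 2001.

\bibitem{LT}
{\sc M.~Ledoux and M.~Talagrand}, {\em Probability in Banach Spaces}, Springer, Berlin, 1991.

\bibitem{RingCSP}
{\em A refutation of \#ETH via ring CSPs, and its algorithmic consequences}, arXiv:2612.34699, 2026.

\bibitem{SS}
{\sc A.~D. Scott and G.~B. Sorkin}, {\em Linear-programming design and analysis of fast algorithms for Max 2-CSP}, Discrete Optim., 4 (2007), pp.~260--287.

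\bibitem{Sensen}
{\sc N.~Sensen}, {\em Lower bounds and exact algorithms for the graph partitioning problem using multicommodity flows}, in Lecture Notes in Computer Science, vol.~2161, Springer, 2001, pp.~391--403.

\bibitem{Talagrand}
{\sc M.~Talagrand}, {\em An isoperimetric theorem on the cube and the Kintchine--Kahane inequalities}, Proc. Amer. Math. Soc., 104 (1988), pp.~905--909.

\bibitem{Tao}
{\sc T.~Tao}, {\em Topics in Random Matrix Theory}, American Mathematical Society, Providence, RI, 2012.

\bibitem{Williams}
{\sc R.~Williams}, {\em A new algorithm for optimal 2-constraint satisfaction and its implications}, Theoret. Comput. Sci., 348 (2005), pp.~357--365.

\bibitem{Woeginger}
{\sc G.~J. Woeginger}, {\em Open problems around exact algorithms}, Discrete Appl. Math., 156 (2008), pp.~397--405.

\end{thebibliography}
\end{document}
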